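# Exact classicality threshold for subsystems in non-Abelian symmetry sectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random state of $V$ spins $\tfrac12$ with total spin $J$ and fixed magnetization belongs to a multiplet of $2J+1$ states that share the same random coefficients. We ask how large a subsystem must be to carry quantum information about this multiplet. For $J>0$ and every finite $V$, we prove that the ensemble-averaged channel from the multiplet to $V_A$ spins is entanglement breaking if and only if $V_A\le V/2-J$. We also find the exact threshold for every non-singlet $\mathrm{SU}(N)$ sector of $N$-level sites. The construction gives a de Finetti type theorem without error term: in a permutation-invariant qubit state of total spin at most $J$, any set of at most $(V/2-J)/20$ spins is fully separable. Finally, we treat a single Haar-random $\mathrm{SU}(2)$ multiplet at spin density $0<j<1$ and subsystem fraction $f$. For $f<\tfrac12$, the distance of its channel from the entanglement-breaking channels converges in probability to $\max\{0,f-\frac{1-j}{1+j}\}$. For $f>\tfrac12$, it is asymptotically at least $f$.

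## I. Introduction

Random pure states are the standard model for highly excited eigenstates of chaotic many-body systems. Their entanglement entropy was found by Page [1], and much recent work concerns the changes caused by a non-Abelian symmetry [2–6]. In particular, Chakraborty, Hackl and Kieburg [4] considered $V$ spins $\tfrac12$ with total spin $J=jV/2$ and $J_z=0$. They obtained the average entropy of $V_A=fV$ spins through constant order for $f<\tfrac12$.

Their state is specified by a random unit vector $W$ in a multiplicity space. The same $W$ specifies a state for every value of $J_z$, and hence an entire multiplet. This feature has no Abelian counterpart. It turns the partial trace into a channel $\mathcal E_W$ from a spin $J$ to the subsystem, and Ref. [4] computes the output entropy of this channel for one input.

Here we ask about the channel itself: *for which subsystem sizes is it classical?* We call a channel classical, or entanglement breaking [7], if it can be realized by measuring the input and preparing a state that depends only on the outcome. In that case the subsystem cannot be entangled with an external system through the multiplet.

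Finite de Finetti theorems [8–10] give approximate statements of this kind for $V_A\ll V$, with errors that do not vanish at fixed $f$. We show that, in a fixed sector with $J>0$, the averaged channel is *exactly* classical if and only if

$$V_A\le \frac V2-J. \tag{1.1}$$

The right-hand side is the number of singlet pairs in a valence-bond state of spin $J$, and it is extensive for $j<1$. We derive the corresponding threshold for $\mathrm{SU}(N)$ and use the construction to prove exact separability of extensive marginals. If a vanishing error is allowed, the threshold for a single random $\mathrm{SU}(2)$ multiplet with $0<j<1$ lies at $f=\min\{\gamma,\tfrac12\}$, where

$$\gamma=\frac{1-j}{1+j}. \tag{1.2}$$

In Ref. [4], this number appears as the ratio of consecutive multiplicities.

Our approach is to write the averaged channel, for every $V_A$, as a coherent-state measurement followed by the preparation of an explicit Hermitian operator. Its eigenvalues factorize, so their signs can be read off. A separate calculation shows that beyond the resulting threshold no other measurement works either.

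Section II sets up the model and explains the origin of (1.1). Section III contains the proofs. Section IV collects the precise statements and compares them with earlier work, and Section V lists what remains open.

## II. Review of the model

### A. Multiplets and their channels

For $V$ sites of dimension $N\ge2$, Schur–Weyl duality gives

$$(\mathbb C^N)^{\otimes V}=\bigoplus_\lambda \mathcal H_\lambda\otimes\mathcal M_\lambda ,$$

where $\lambda=(\lambda_1\ge\dots\ge\lambda_N\ge0)$ runs over Young diagrams with $V$ boxes. The space $\mathcal H_\lambda$ has dimension $D$ and carries an irreducible representation $\pi$ of $\mathrm{GL}(N)$. We also write $\pi$ for the Lie algebra representation. The multiplicity space $\mathcal M_\lambda$ has dimension $d$ and is irreducible under permutations of the sites.

Split the sites into $A$ and $B$, of sizes $V_A\ge1$ and $V_B$. A unit vector $W\in\mathcal M_\lambda$ defines a multiplet. The channel from $\mathcal H_\lambda$ to $A$ and its Haar average are

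$$\mathcal E_W(\varrho)=\operatorname{Tr}_B\big(\varrho\otimes|W\rangle\langle W|\big),\qquad \mathcal E(\varrho)=\operatorname{Tr}_B\big(\varrho\otimes \mathbb 1/d\big). \tag{2.1}$$

The Choi state of a channel is obtained by applying it to half of a state that is maximally entangled with a reference $R$. A channel is classical if and only if its Choi state is separable [7]. We measure the deviation from classicality by

$$\delta(\mathcal E)=\tfrac12\min_{\mathcal C\ \text{classical}}\|\mathcal E-\mathcal C\|_\diamond . \tag{2.2}$$

We use the following facts about the Jucys–Murphy elements $X_a=\sum_{b<a}(b\,a)$, where $(b\,a)$ swaps two sites [11]. They commute. In a sector $\mu$, their eigenvalues are contents (column minus row) of boxes of $\mu$. If the diagram of the first $a$ sites arises from that of the first $a-1$ sites by adding a given box, then $X_a$ equals the content of that box.

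### B. Case $N=2$

Here $\lambda=(V/2+J,V/2-J)$, $D=2J+1$ and

$$d=n_J^V=\frac{2J+1}{V/2+J+1}\binom{V}{V/2+J}.$$

As in Ref. [4], we write $n^A_{J_A}$ and $n^B_{J_B}$ for the multiplicities of the subsystems. For spins obeying the triangle rule, let $\Phi_{J_A,J_B}$ be the channel that embeds $\mathcal H_J$ in $\mathcal H_{J_A}\otimes\mathcal H_{J_B}$ and traces out the second factor. Addition of angular momenta gives

$$\mathcal E(\varrho)=\bigoplus_{J_A}\sum_{J_B}p(J_A,J_B)\,\Phi_{J_A,J_B}(\varrho)\otimes\frac{\mathbb 1}{n^A_{J_A}},\qquad p(J_A,J_B)=\frac{n^A_{J_A}n^B_{J_B}}{d}, \tag{2.3}$$

where

$$|J-J_A|\le J_B\le\min\{J+J_A,\,V_B/2\}. \tag{2.4}$$

To form Choi states, we couple the input to a spin-$J$ reference in a singlet. The three spins $J,J_A,J_B$ are then in their unique singlet. Hence the Choi state of $\Phi_{J_A,J_B}$ is $P_{J_B}/(2J_B+1)$, where $P_{J_B}$ projects $R\otimes\mathcal H_{J_A}$ onto total spin $J_B$.

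### C. Asymptotics of the weights

All asymptotic statements concern $N=2$ and $V\to\infty$, with $2J/V\to j\in(0,1)$ and $V_A/V\to f\in(0,1)$. Stirling's formula gives $n^V_J=\exp[V\beta(2J/V)+O(\log V)]$ uniformly in $J$, where

$$\beta(x)=-\tfrac{1+x}2\log\tfrac{1+x}2-\tfrac{1-x}2\log\tfrac{1-x}2 .$$

Put $x=2J_A/V_A$ and $y=2J_B/V_B$. The exponential rate of $p$ is $f\beta(x)+(1-f)\beta(y)-\beta(j)$, and the triangle rule requires $fx+(1-f)y\ge j$ in the limit. Since $\beta$ is strictly concave and strictly decreasing on $[0,1]$, the rate is negative except at $x=y=j$.

Call $J_A$ or $J_B$ *$\epsilon$-typical* if $x$ or $y$, respectively, is within $\epsilon$ of $j$. For fixed $\epsilon>0$, the other values have exponentially small total probability. The word *typical* alone refers to a sequence $\epsilon\to0$ so slow that this probability still vanishes. Typical spins satisfy $J_A/J\to f$ and $J_B/J\to1-f$.

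The ratio

$$\frac{n^B_{J_B+1}}{n^B_{J_B}}=\frac{2J_B+3}{2J_B+1}\,\frac{V_B/2-J_B}{V_B/2+J_B+2}$$

decreases with $J_B$ and tends to $\gamma$ when $y\to j$. By dominated convergence, the conditional law of $k=J_B-(J-J_A)$ therefore obeys

$$p(k\,|\,J_A)\longrightarrow(1-\gamma)\gamma^k \tag{2.5}$$

in total variation, uniformly over typical $J_A$. This is the geometric distribution found in Ref. [4].

### D. Idea of the threshold

The minimum in (2.4) is an obstruction to classicality. Identify $\mathcal H_J$ with the homogeneous polynomials of degree $2J$ in two variables. Projection of $R\otimes\mathcal H_{J_A}$ onto the top spin $J+J_A$ is then multiplication of polynomials, so it annihilates no nonzero product vector. Every separable state thus has positive weight on the top spin.

If $J+J_A>V_B/2$, that spin is missing from (2.4), and the block $J_A$ is not classical whenever it occurs. Requiring $J+J_A\le V_B/2$ for $J_A=V_A/2$ gives (1.1). We will show that there is no other obstruction.

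## III. Analytical results for arbitrary sectors

In Subsections A–D, both $N$ and $V$ are arbitrary. We abbreviate $\ell=V_A$.

### A. Expansion in coherent states

Following Ref. [12], define the shifted row lengths

$$\nu_i=\lambda_i+\#\{k:\lambda_k<\lambda_i\}-\#\{k:\lambda_k>\lambda_i\}. \tag{3.1}$$

They are non-increasing, sum to $V$, and agree on rows of equal length. The smallest is $\nu_N=\lambda_N-r$, where $r$ is the number of rows longer than $\lambda_N$.

For an $N\times N$ matrix $g$, let $g_{\ge m}$ be the submatrix with rows and columns $m,\dots,N$. With $\nu_0=0$, set

$$F(g)=\prod_{m=1}^N(\det g_{\ge m})^{\nu_m-\nu_{m-1}} .$$

This function is holomorphic on the ball $\|g-\mathbb 1\|<1$. Let $|v\rangle\in\mathcal H_\lambda$ be the normalized highest-weight vector, and put $\Pi_U=\pi(U)|v\rangle\langle v|\pi(U)^\dagger$. We claim that on this ball

$$\pi(g)=D\int_{\mathrm U(N)}dU\,F(U^\dagger gU)\,\Pi_U . \tag{3.2}$$

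Shifts of the highest weight of this type relate upper and lower symbols in Berezin quantization of flag manifolds [13]. We give a direct proof of the form we need.

Let $E_{ik}$ be the matrix units. Denote by $\nabla^{\rm L}_{ik}F(g)$ and $\nabla^{\rm R}_{ik}F(g)$ the derivatives at $t=0$ of $F(e^{tE_{ik}}g)$ and $F(ge^{tE_{ik}})$. A minor with $m\ge2$ occurs in $F$ only if $\lambda_m<\lambda_{m-1}$. Elementary row and column operations therefore give

$$\nabla^{\rm L}_{ik}F=\delta_{ik}\nu_iF\quad(\lambda_i\ge\lambda_k),\qquad \nabla^{\rm R}_{ik}F=0\quad(\lambda_i<\lambda_k). \tag{3.3}$$

Call the integral in (3.2) $I(g)$. Fix a matrix $Y$ and write $y=U^\dagger YU$. Then

$$\frac{d}{dt}I(e^{tY}g)\Big|_{t=0}=\int dU\sum_{i,k}y_{ik}\,(\nabla^{\rm L}_{ik}F)(U^\dagger gU)\,\Pi_U . \tag{3.4}$$

For anti-Hermitian $Z$, let $\partial_Z$ be the derivative along $U\mapsto Ue^{tZ}$, and extend it complex-linearly in $Z$. These derivatives integrate to zero against Haar measure. For $\lambda_i<\lambda_k$ and $Z=E_{ik}$, we have

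$$\partial_Z F(U^\dagger gU)=-(\nabla^{\rm L}_{ik}F)(U^\dagger gU),\qquad \partial_Zy_{ik}=y_{ii}-y_{kk},$$

$$\partial_Z\Pi_U=\pi(U)\pi(E_{ik})|v\rangle\langle v|\pi(U)^\dagger .$$

The first identity uses (3.3), and the last uses $\langle v|\pi(E_{ik})=0$.

Integrate the terms of (3.4) with $\lambda_i<\lambda_k$ by parts, and use (3.3) for the others. By (3.1),

$$\sum_i\nu_iy_{ii}+\sum_{\lambda_i<\lambda_k}(y_{ii}-y_{kk})=\sum_i\lambda_iy_{ii}.$$

Thus (3.4) equals

$$\int dU\,F(U^\dagger gU)\,\pi(U)\Big[\sum_i\lambda_iy_{ii}+\sum_{\lambda_i<\lambda_k}y_{ik}\pi(E_{ik})\Big]|v\rangle\langle v|\pi(U)^\dagger .$$

The bracket acts on $|v\rangle$ as $\pi(y)$, because all remaining off-diagonal generators annihilate $|v\rangle$. The derivative is therefore $\pi(Y)I(g)$, and $\pi(g)^{-1}I(g)$ is constant on the ball. Schur's lemma gives $I(\mathbb 1)=\mathbb 1/D$, which proves (3.2).

### B. The prepared operator and its spectrum

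Set $g=\mathbb 1+T$. Expanding each $\log\det$ into traces gives

$$\log F(\mathbb 1+T)=\sum_{k\ge1}\frac{(-1)^{k-1}}k\sum_{i_1,\dots,i_k}\nu_{\min\{i_1,\dots,i_k\}}\,T_{i_1i_2}\cdots T_{i_ki_1}.$$

By the exponential formula, the term of degree $\ell$ in $F(\mathbb 1+T)$ is $\operatorname{Tr}(\Omega\, T^{\otimes\ell})/\ell!$, where

$$\Omega|\mathbf i\rangle=\sum_{\sigma\in S_\ell}\operatorname{sgn}(\sigma)\prod_{\text{cycles }c\text{ of }\sigma}\nu_{\min\{i_a:\,a\in c\}}\ \sigma|\mathbf i\rangle \tag{3.5}$$

on basis vectors $|\mathbf i\rangle=|i_1\dots i_\ell\rangle$. This operator commutes with permutations. It is Hermitian, since the weight is unchanged by $\sigma\to\sigma^{-1}$ and by $\mathbf i\to\sigma\mathbf i$.

On the other hand, the term of degree $\ell$ in

$$\operatorname{Tr}[\varrho\,\pi(\mathbb 1+T)]=\operatorname{Tr}\big[(\varrho\otimes\mathbb 1/d)(\mathbb 1+T)^{\otimes V}\big]$$

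is $\binom V\ell\operatorname{Tr}[\mathcal E(\varrho)T^{\otimes\ell}]$. The operators $T^{\otimes\ell}$ span the commutant of the permutations. Comparing degrees in (3.2) thus yields

$$\mathcal E(\varrho)=D\int dU\,\operatorname{Tr}(\Pi_U\varrho)\;U^{\otimes\ell}\,\omega\,(U^\dagger)^{\otimes\ell},\qquad \omega=\frac{(V-\ell)!}{V!}\,\Omega . \tag{3.6}$$

The operators $D\,\Pi_U\,dU$ form a measurement, the one used by Keyl for state estimation [14]. Taking traces shows that $\operatorname{Tr}\omega=1$. It remains to decide when $\omega\ge0$.

For scalars $x_1,\dots,x_\ell$, we have

$$\prod_{a=1}^\ell(x_a-X_a)=\sum_{\sigma\in S_\ell}\operatorname{sgn}(\sigma)\Big(\prod_{c}x_{\min c}\Big)\sigma .$$

This follows by induction: the factor $x_a$ starts a new cycle at $a$, while $-(b\,a)$ inserts $a$ into the cycle of $b$. For a sorted word $i_1\le\dots\le i_\ell$, we conclude that

$$\Omega|\mathbf i\rangle=\prod_{a=1}^\ell(\nu_{i_a}-X_a)|\mathbf i\rangle . \tag{3.7}$$

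Let $e$ be a joint spectral projection of the $X_a$ inside a sector $\mu$ of $A$, with eigenvalues $c_a$. It is a linear combination of permutations, so it commutes with $\Omega$. By (3.7), every nonzero vector $\sigma e|\mathbf i\rangle$ with $\mathbf i$ sorted is an eigenvector of $\Omega$ with eigenvalue $\prod_a(\nu_{i_a}-c_a)$. These vectors span the sector. Since $c_a\le\mu_1-1$ and $\nu_{i_a}\ge\nu_N$,

$$\omega\ge0\quad\text{in every sector }\mu\text{ with }\mu_1\le\nu_N+1. \tag{3.8}$$

Every sector has $\mu_1\le\ell$. Hence $\mathcal E$ is classical for $\ell\le\nu_N+1=\lambda_N-r+1$.

For $N=2$, the condition in (3.8) reads $J+J_A\le V_B/2$. Projecting (3.6) onto the block $J_A$ shows that the necessary condition of Section II D is also sufficient.

### C. Negative partial transpose above the threshold

Assume $D>1$, so that $r\ge1$. We show that the Choi state has a negative partial transpose for $\ell=\max\{1,\nu_N+2\}$. The same then holds for larger subsystems, because tracing out sites preserves positivity of the partial transpose.

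Adjoin sites $1',\dots,\ell'$ and define, for $a\le\ell$,

$$Q_a=\sum_{b=1}^V(b\,a'),\qquad K_a=\sum_{b_1,\dots,b_a\ \text{distinct}}(b_1\,1')\cdots(b_a\,a').$$

These operators commute with permutations of the original sites, so they act on $\mathcal H_\lambda\otimes(\mathbb C^N)^{\otimes\ell}$. There the swap identity gives

$$\operatorname{Tr}[K_\ell(\varrho\otimes O)]=\frac{V!}{(V-\ell)!}\operatorname{Tr}[\mathcal E(\varrho)O].$$

Thus $K_\ell$ is a positive multiple of the partially transposed Choi state.

In $K_{a-1}Q_a$, separate the terms in which an original site is repeated. Using $(b\,m')(b\,a')=(m'a')(b\,m')$, we obtain

$$K_a=K_{a-1}Q_a-\sum_{m<a}(m'a')K_{a-1}.$$

If $S$ is the symmetrizer of the primed sites, it follows that

$$SK_\ell=S\,Q_1(Q_2-1)\cdots(Q_\ell-\ell+1). \tag{3.9}$$

One can add a box to row $r+1$ of $\lambda$, and its content is $\nu_N$. Let $\eta\in\mathcal H_\lambda\otimes\mathbb C^N$ be the highest-weight vector of the resulting diagram. Define $\zeta_b$ by placing $\eta$ on $\mathcal H_\lambda$ and site $b'$, with all other primed sites in the state $|1\rangle$. Then

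$$Q_b\zeta_b=\nu_N\zeta_b,\qquad Q_a\zeta_b=\lambda_1\zeta_b-\zeta_a\quad(a\ne b). \tag{3.10}$$

The first identity is the content rule. For the second, write

$$Q_a+(a'b')=\sum_{i,k}\big[\pi(E_{ik})+E_{ik}^{(b')}\big]\otimes E_{ki}^{(a')}.$$

Only $i=1$ contributes on the state $|1\rangle$ of site $a'$. The bracket then annihilates $\eta$ for $k>1$ and multiplies it by $\lambda_1$ for $k=1$.

Now apply (3.9) to $\zeta_\ell$. The rightmost factor gives $\nu_N-\ell+1$. Each subsequent factor $Q_a-a+1$ acts on a combination of vectors $\zeta_b$ with $b>a$. By (3.10), it multiplies the sum of their coefficients by $\lambda_1-a$. All $S\zeta_b$ are equal, and $K_\ell$ commutes with $S$. Therefore

$$K_\ell\,S\zeta_\ell=(\nu_N-\ell+1)\prod_{a=1}^{\ell-1}(\lambda_1-a)\;S\zeta_\ell . \tag{3.11}$$

The vector $S\zeta_\ell$ is nonzero, because the $N$ vectors $S|1\dots1\,i\rangle$ are linearly independent. For our choice of $\ell$, the first factor in (3.11) is negative. The others are positive, since $\ell-1\le\lambda_N<\lambda_1$. This proves the claim.

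### D. Separability inside the subsystem

Let $\rho$ be a state of the $V$ sites and an arbitrary finite-dimensional reference $R$. Assume that it is invariant under permutations of the sites and supported on sectors with $\lambda_N\ge s$. By Schur's lemma, it is a direct sum of terms $\rho_\lambda\otimes\mathbb 1/d$, with $\rho_\lambda\ge0$ on $R\otimes\mathcal H_\lambda$. Equation (3.6) applies to each term, including those with $D=1$, and always $\nu_N\ge s-N+1$.

**Bipartite cuts.** Take disjoint sets of sites with $|A_1|+|A_2|\le s-N+2$, and regard $RA_1$ as the reference. The remaining sites are still permutation invariant. By the branching rule, their diagrams have at least $s-|A_1|$ boxes in row $N$. Hence (3.8) applies to $A_2$, and the marginal is separable across $RA_1:A_2$.

This bound is sharp for the maximally mixed state on the singlet sector, where $s=V/N$. Suppose that $A_1,A_2$ are nonempty and violate it. After discarding sites, we may assume $|A_1|+|A_2|=\max\{2,s-N+3\}$, so that $|A_1|\le s$.

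Project $A_1$ onto its symmetric subspace. With positive probability, this leaves $A_1$ maximally entangled with the dual representation $(s,\dots,s,s-|A_1|)$ of the remaining sites, whose multiplicity space is maximally mixed. The state of $A_1A_2$ is then a Choi state of $\mathcal E$ for that diagram. Its threshold is $s-|A_1|-N+2<|A_2|$, so it is entangled by Section III C. Local projections preserve separability, and the original marginal is therefore entangled too.

**Full separability.** We next show that $\omega$ is a mixture of product states of the individual sites if

$$2N(2N+1)(\ell-1)\le\nu_N. \tag{3.12}$$

By (3.6), this gives full separability of the marginal on $RA$ whenever (3.12) holds in all occupied sectors. The argument is a polymer expansion in the spirit of Ref. [15], combined with the induction familiar from the Lovász local lemma [16].

The case $\ell=1$ is immediate. Otherwise $\nu_N>0$, and we conjugate $\Omega$ by $\operatorname{diag}(\nu)^{-1/2}$ on every site. This does not affect separability, and it turns (3.5) into

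$$\widetilde\Omega=\sum_{\sigma\in S_\ell}\ \bigotimes_{c}G_c .$$

For a fixed point, $G_c=\mathbb 1$. For a cycle of length $k\ge2$, $G_c$ is a sum of $N^k$ tensor products of matrix units, with real coefficients of modulus at most $\nu_N^{1-k}$. Reversing a cycle replaces $G_c$ by $G_c^\dagger$. Cycles can be reversed independently, so we may replace every $G_c$ by its Hermitian part $H_c$.

If $M$ is a tensor product of contractions, then $\mathbb 1\pm\frac12(M+M^\dagger)$ is positive and fully separable. For a product of unitaries this holds by diagonalizing each factor. It extends to contractions because they are convex combinations of unitaries. Consequently $H_c+w_k\mathbb 1$ is positive and fully separable for $w_k=N^k\nu_N^{1-k}$.

Write $H_c=(H_c+w_k\mathbb 1)-w_k\mathbb 1$ for all cycles of length $k\ge2$ and expand. This gives

$$\widetilde\Omega=\sum_{\mathcal F}Z_{m(\mathcal F)}\bigotimes_{c\in\mathcal F}\big(H_c+w_{|c|}\mathbb 1\big)\otimes\mathbb 1,\qquad Z_m=\sum_{\sigma\in S_m}\prod_{c:\,|c|\ge2}(-w_{|c|}).$$

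Here $\mathcal F$ runs over families of disjoint cycles of length at least two, and $m(\mathcal F)$ counts the uncovered sites. It suffices to prove $Z_m>0$ for $m\le\ell$.

We have $Z_0=Z_1=1$. Distinguishing the cycle that contains $m$ gives

$$Z_m=Z_{m-1}-\sum_{k=2}^m\frac{(m-1)!}{(m-k)!}\,w_kZ_{m-k}.$$

Suppose that $Z_a\ge Z_{a-1}/2>0$ for $1\le a<m$. Then $Z_{m-k}\le2^{k-1}Z_{m-1}$. By (3.12), $z=2N(\ell-1)/\nu_N\le1/(2N+1)$, and hence

$$\frac{Z_m}{Z_{m-1}}\ge1-N\sum_{k\ge2}z^{k-1}\ge\frac12 .$$

This completes the induction.

### E. Calculation of $\delta(\mathcal E)$ at large volume

We return to $N=2$ and the limit of Section II C.

**Lower bound.** Suppose that a positive operator $P$ on $R\otimes\mathcal K$ satisfies $\operatorname{Tr}_{\mathcal K}P\le\kappa\mathbb 1_R$. Its expectation in any separable state is then at most $\kappa$, since every state on $\mathcal K$ is bounded by the identity. The same bound holds for a direct sum of such operators, each tensored with the identity on a multiplicity space.

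Apply this to $P=\bigoplus_{J_A\text{ typical}}P_{J-J_A}\otimes\mathbb 1$. Schur's lemma gives

$$\operatorname{Tr}_{\mathcal H_{J_A}}P_{J-J_A}=\frac{2(J-J_A)+1}{2J+1}\,\mathbb 1_R=[1-f+o(1)]\,\mathbb 1_R .$$

In the Choi state of $\mathcal E$, the expectation of $P$ tends to $1-\gamma$ by (2.5). Hence $\delta(\mathcal E)\ge f-\gamma-o(1)$.

**Upper bound for $f<\gamma$.** Keep the blocks with $J+J_A\le V_B/2$, which are classical, and replace the output of the others by a fixed state. This shows that

$$\delta(\mathcal E)\le \operatorname{Prob}(J+J_A>V_B/2). \tag{3.13}$$

The inequality $f<\gamma$ is equivalent to $j+fj<1-f$. By Section II C, the right-hand side is exponentially small.

**Upper bound for $\gamma\le f<\tfrac12$.** Choose the block $J_A$ with its probability in (2.3). If it is atypical, output a fixed state. If it is typical, measure $D\,\Pi_U\,dU$ and prepare the spin-$J_A$ coherent state in the measured direction, with a maximally mixed multiplicity space.

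On the spin factors, the Choi state of the latter operation is the rotation average of $|J,-J\rangle|J_A,J_A\rangle$. The operation therefore equals $\sum_kq_k\Phi_{J_A,J-J_A+k}$, where $q_k$ is the squared Clebsch–Gordan coefficient

$$q_k=\frac{(2J-2J_A+2k+1)\,(2J)!\,(2J_A)!}{(2J+k+1)!\,(2J_A-k)!}\longrightarrow(1-f)f^k .$$

The limit is normalized, so the convergence holds in total variation. Comparison with (2.3) and (2.5) gives

$$\delta(\mathcal E)\le\frac12\sum_{k\ge0}\big|(1-f)f^k-(1-\gamma)\gamma^k\big|+o(1)=f-\gamma+o(1).$$

The last step uses that $(1-t)t^k$ increases on $[0,\tfrac12]$ for every $k\ge1$. Together, the three bounds prove

$$\delta(\mathcal E)\longrightarrow\max\{0,f-\gamma\}\qquad(f<\tfrac12). \tag{3.14}$$

### F. A single random multiplet

**Case $f<\tfrac12$.** We use the second-moment argument of canonical typicality [17]. Let $\Psi_W$ be the singlet of $R$ and $\mathcal H_J$, tensored with $W$. It is uniformly distributed in a $d$-dimensional subspace of $RA\otimes B$.

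Project both subsystems onto $\epsilon$-typical spins and call the unnormalized result $\widetilde\Psi_W$. The average of $\|\Psi_W-\widetilde\Psi_W\|^2$ is exponentially small. Let $\tau_W$ be the marginal of $\widetilde\Psi_W$ on $RA$, and let $\bar\tau_B$ be its averaged marginal on $B$. The second Haar moment gives

$$\langle\operatorname{Tr}\tau_W^2\rangle=\frac d{d+1}\Big(\operatorname{Tr}\langle\tau_W\rangle^2+\operatorname{Tr}\bar\tau_B^2\Big).$$

The operator $\bar\tau_B$ commutes with permutations of $B$ and has trace at most one. Thus $\operatorname{Tr}\bar\tau_B^2\le1/\min n^B_{J_B}$. By Cauchy–Schwarz,

$$\big\langle\|\tau_W-\langle\tau_W\rangle\|_1\big\rangle^2\le\frac{D\sum_{J_A}(2J_A+1)n^A_{J_A}}{\min_{J_B} n^B_{J_B}}\le e^{V[f\beta(j-\epsilon)-(1-f)\beta(j+\epsilon)]+o(V)},$$

where the sum and the minimum run over $\epsilon$-typical spins. The rate is negative for small $\epsilon$, because $f<\tfrac12$ and $\beta(j)>0$.

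The diamond distance of two channels is at most $D$ times the trace-norm distance of their Choi states. Since $D\le V+1$, there is a constant $c>0$ such that, for large $V$,

$$\big\langle\|\mathcal E_W-\mathcal E\|_\diamond\big\rangle\le e^{-cV}. \tag{3.15}$$

Thus (3.14) holds in probability for $\mathcal E_W$. If also $f<\gamma$, then $\langle\delta(\mathcal E_W)\rangle$ is exponentially small by (3.13).

**Case $f>\tfrac12$.** Apply (3.15) to $B$. With probability tending to one, the marginal of $\Psi_W$ on $RB$ is within $o(1)$ of

$$\bigoplus_{J_B}p(J_B)\,\chi_{J_B}\otimes\frac{\mathbb 1}{n^B_{J_B}},$$

where $p(J_B)=\sum_{J_A}p(J_A,J_B)$ and $\chi_{J_B}$ is a rotation-invariant state on $R\otimes\mathcal H_{J_B}$.

Purify each $\chi_{J_B}$ with a space $\mathcal K_{J_B}$ and each multiplicity space with a copy $\mathcal M'_{J_B}$. Superposing with amplitudes $\sqrt{p(J_B)}$ gives a purification $\Xi$ with purifying system $A'=\bigoplus_{J_B}\mathcal K_{J_B}\otimes\mathcal M'_{J_B}$. By Uhlmann's theorem, some channel $A\to A'$ maps $\Psi_W$ to within $o(1)$ of $\Xi$.

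Both marginals of $\chi_{J_B}$ are maximally mixed. Its purification therefore has marginal $P'_{J_B}/(2J_B+1)$ on $R\otimes\mathcal K_{J_B}$, where $P'_{J_B}$ is a projector satisfying

$$\operatorname{Tr}_{\mathcal K_{J_B}}P'_{J_B}=\frac{2J_B+1}{2J+1}\,\mathbb 1_R .$$

The projector $\bigoplus_{J_B\text{ typical}}P'_{J_B}\otimes\mathbb 1$ has expectation $1-o(1)$ in $\Xi$. By the bound in Section III E, its expectation in separable states is at most $1-f+o(1)$. Channels on $A$ preserve separability and contract the trace distance. Hence $\delta(\mathcal E_W)\ge f-o(1)$.

## IV. Final results and comparison with earlier work

Sections II D and III A–C prove the following.

> **Theorem 1 (exact threshold).** Let $\lambda$ be a sector of $(\mathbb C^N)^{\otimes V}$ with $D>1$, and let $r$ be the number of rows longer than $\lambda_N$. For $1\le V_A\le V$, the averaged channel $\mathcal E$ is entanglement breaking if and only if
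> $$V_A\le\lambda_N-r+1 .$$
> In this range it is realized by (3.6). Outside it, the Choi state has a negative partial transpose. For $N=2$, the condition is $V_A\le V/2-J$, and a block $J_A$ occurring in (2.3) is entanglement breaking if and only if $J+J_A\le V_B/2$.

Section III D gives the consequences for states.

> **Theorem 2 (exact separability).** Let a state of $V$ sites of dimension $N$ and a finite-dimensional reference $R$ be invariant under permutations of the sites and supported on sectors with $\lambda_N\ge s$.
>
> (a) For disjoint $A_1,A_2$ with $|A_1|+|A_2|\le s-N+2$, the marginal is separable across $RA_1:A_2$.
>
> (b) If $1\le V_A\le1+\frac{s-N+1}{2N(2N+1)}$, the marginal on $RA$ is a mixture of products of states of $R$ and of the individual sites.
>
> (c) If $N$ divides $V$, then in the maximally mixed singlet state two disjoint nonempty sets $A_1,A_2$ are entangled if and only if $|A_1|+|A_2|>V/N-N+2$.

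For qubits of total spin at most $J$, one takes $s=V/2-J$. Part (c) then says that two groups of spins in the maximally mixed singlet state are entangled precisely when together they contain more than half of the system.

Sections III E and III F give the result for the random coefficients of Ref. [4].

> **Theorem 3 (random multiplets).** Let $N=2$ and $V\to\infty$, with $2J/V\to j\in(0,1)$ and $V_A/V\to f\in(0,1)$. Let $W$ be Haar random. If $f<\tfrac12$, then in probability
> $$\delta(\mathcal E_W)\longrightarrow\max\Big\{0,\ f-\frac{1-j}{1+j}\Big\}.$$
> If $f<\min\{\gamma,\tfrac12\}$, the mean of $\delta(\mathcal E_W)$ is exponentially small in $V$. If $f>\tfrac12$, then $\delta(\mathcal E_W)\ge f-o(1)$ with probability tending to one.

Both $\mathrm{SU}(2)$ thresholds, $f=(1-j)/2$ and $f=\gamma$, come from the inequality $J+J_A\le V_B/2$. The first results from the largest spin $J_A=V_A/2$, and the second from the typical spin $J_A=fJ$.

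**De Finetti theorems.** The theorems of Refs. [8–10] approximate marginals by mixtures of tensor powers and need no restriction to sectors with a long last row. Theorem 2 assumes such a restriction and allows different states on different sites. In return, the error is zero for subsystems of size proportional to $s$. By Theorem 1, this linear order cannot be improved at fixed $N$.

**Single-site results.** For $V_A=1$, the operator $\omega$ is $\operatorname{diag}(\nu)/V$. Equation (3.6) then reduces to the unbiasedness of the estimator of Pelecanos, Spilecki and Wright [12], who introduced the shift (3.1) in tomography. For $N=2$ and $V_A=1$, Theorem 1 also follows from Schliemann's separability criterion for a spin coupled to a spin $\tfrac12$ [18]. Products such as (3.7) and (3.9) are familiar from the higher Capelli identities [19]. What we add is the positivity statement for arbitrary $V_A$ and its matching converse.

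**Entanglement in symmetry sectors.** Livine and Terno [20] and Kuo and Lau [21] quantified bipartite entanglement in singlet mixtures and in permutation-invariant spin states. Theorem 2(c) determines exactly how many sites must be lost from the singlet mixture before the entanglement between two remaining groups disappears, for every $\mathrm{SU}(N)$.

**Bosonic limit.** The oscillator approximation of Ref. [4] suggests comparing $\mathcal E$ with an attenuator of transmissivity $f$ whose thermal environment has Boltzmann ratio $\gamma$. That channel is entanglement breaking exactly for $f\le\gamma$ [22]. Related asymptotic measure-and-prepare problems for independent copies of a mixed qubit are treated in Refs. [23, 24]. The value $\gamma$ is therefore expected from the bosonic picture. Theorem 3 establishes it in diamond norm, which covers all inputs, including $J_z=0$ and inputs entangled with a reference. For $f<\tfrac12$ it also gives the limiting distance above the threshold.

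## V. Discussion and outlook

For the averaged $\mathrm{SU}(2)$ channel, the only obstruction to classicality is that the complement may be too small to carry the spin $J+J_A$. The multiplicities $n^B_{J_B}$ make every other block exactly a measurement followed by a preparation. A single random multiplet inherits this behavior up to exponentially small errors for $f<\tfrac12$, and its distance from classicality jumps across half-system size.

Three questions remain open. We have not determined the limit of $\delta(\mathcal E_W)$ for $f\ge\tfrac12$. The constant in Theorem 2(b) has not been optimized, and the exact size at which full separability ends is not known to us. Finally, our proofs use sites in the defining representation. For sites of higher spin, the obstruction of Section II D persists, and it would be interesting to know whether it is still the only one.

## References

1. D. N. Page, Phys. Rev. Lett. **71**, 1291 (1993).
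2. R. Patil, L. Hackl, G. R. Fagan and M. Rigol, Phys. Rev. B **108**, 245101 (2023).
3. E. Bianchi, P. Donà and R. Kumar, SciPost Phys. **17**, 127 (2024).
4. A. Chakraborty, L. Hackl and M. Kieburg, *Random matrix prediction of average entanglement entropy in non-Abelian symmetry sectors*, arXiv:2512.22942.
5. E. Bianchi, P. Donà and E. Muiño, *Typical entanglement entropy with charge conservation*, arXiv:2604.26141.
6. S. Jindal and P. Hosur, *Eigenstate chaos in the presence of non-Abelian symmetries*, arXiv:2605.30798.
7. M. Horodecki, P. W. Shor and M. B. Ruskai, Rev. Math. Phys. **15**, 629 (2003).
8. M. Christandl, R. König, G. Mitchison and R. Renner, Commun. Math. Phys. **273**, 473 (2007).
9. G. Chiribella and G. M. D'Ariano, Phys. Rev. Lett. **97**, 250503 (2006).
10. F. G. Jeronimo, P. Wu and H. Xu, *Optimal quantum de Finetti theorems via argmax rounding*, arXiv:2608.02590.
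11. A. Okounkov and A. Vershik, Selecta Math. **2**, 581 (1996).
12. A. Pelecanos, J. Spilecki and J. Wright, *The debiased Keyl's algorithm: a new unbiased estimator for full state tomography*, arXiv:2510.07788.
13. A. V. Karabegov, Trans. Amer. Math. Soc. **350**, 1467 (1998).
14. M. Keyl, Rev. Math. Phys. **18**, 19 (2006).
15. A. Bakshi, A. Liu, A. Moitra and E. Tang, *High-temperature Gibbs states are unentangled and efficiently preparable*, arXiv:2403.16850.
16. A. D. Scott and A. D. Sokal, J. Stat. Phys. **118**, 1151 (2005).
17. S. Popescu, A. J. Short and A. Winter, Nature Phys. **2**, 754 (2006).
18. J. Schliemann, *Entanglement in SU(2)-invariant quantum spin systems*, arXiv:quant-ph/0212114.
19. A. Okounkov, Transform. Groups **1**, 99 (1996).
20. E. R. Livine and D. R. Terno, Phys. Rev. A **72**, 022307 (2005).
21. T.-W. Kuo and H.-K. Lau, *Exact quantification of bipartite entanglement in unresolvable spin ensembles*, arXiv:2504.07447.
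22. A. S. Holevo, Probl. Inf. Transm. **44**, 171 (2008).
23. M. Guţă, P. Bowles and G. Adesso, Phys. Rev. A **82**, 042310 (2010).
24. S. Kazi and I. Marvian, *Optimal linear-rate conversion of unknown mixed qubit states via SWAP tests*, arXiv:2609.17311.
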